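\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{No Covariance Collapse in Adaptive Multiple Importance Sampling with a Constant Batch Size and Unbounded Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adaptive multiple importance sampling (AMIS), which reweights all past samples at every round and fits its next Student proposal to their weighted mean and covariance. Its convergence with a fixed number of samples per round was left open in \cite{cmmr}. We prove almost sure convergence for every sufficiently large constant batch size, with no projection, ridge or defensive component, for two classes of targets supported on all of $\bR^d$. The first consists of targets with power-law tails, for which our result covers the standard proposal with three degrees of freedom. The second consists of bounded perturbations of log-concave densities, for which the number of degrees of freedom must exceed a threshold depending only on $d$. Non-degeneracy of the learned covariance is a conclusion of our theorems rather than a hypothesis. The proof rests on a martingale bound over discretized trajectories of proposals, whose cost is the length of the trajectory.
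\end{abstract}

\section{Introduction}
In adaptive importance sampling, a learner estimates integrals against a target density $\pi$ over a sequence of rounds. In round $t$ it draws a batch from a proposal $q_t$, weights the draws, and uses them to choose a better proposal. When $\pi$ is expensive to evaluate, the samples from all rounds should be reused. The usual rule for doing so is the \emph{balance heuristic}, which weights every sample as if it came from the mixture of all the proposals \cite{vg,oz}. It is applied in Bayesian learning \cite{xsf} and to the reuse of trajectories in reinforcement learning, where its bias under adaptation is a recognized obstacle \cite{mmmpm}.

\emph{Adaptive multiple importance sampling} (AMIS) \cite{cmmr} uses these weights both for its output and for fitting the next proposal. This creates two difficulties. First, the weight of a sample depends on later proposals, which depend on that sample, so the estimation error is not a martingale. Second, a weighted covariance can be nearly singular \cite{eeb}. If one sample carries almost all the weight, the next proposal is a narrow spike on it. The spike erases that weight, another sample takes the lead, and the same thing can happen again. Nothing in the algorithm confines the proposals to a compact family.

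Cornuet et al.\ \cite{cmmr} prove convergence when the number of rounds is fixed and the last batch grows. They recommend constant batch sizes and leave convergence in the number of rounds open. The closest result is that of Marin, Pudlo and Sedki \cite{mps}. They modify the algorithm so that it learns only from the latest batch, with ordinary importance weights, and they require batch sizes with $\sum_t 1/N_t<\infty$. The guarantees of \cite{tk,dp} allow small batches, but do not use the balance heuristic.

Here we analyze the recursion of \cite{cmmr} as it stands, with a constant batch size $N$. Once $N$ exceeds a threshold, it converges almost surely from any positive initial proposal. Theorem~\ref{thm:power} treats targets with power-law tails, and Theorem~\ref{thm:concave} treats bounded perturbations of log-concave targets. We do not cover small batches. Theorem~\ref{thm:concave} also does not cover the choice of three degrees of freedom made in \cite{cmmr}.

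The argument compares two quantities. Later proposals can erase the weights of earlier samples, beyond what happens by chance, only in proportion to the length of the trajectory of proposals. That length grows only when a batch brings in large weights, and such a batch brings many of them at once. For large $N$, the trajectory is too short to erase them all.

The material is arranged in three further sections:
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation and describes the algorithm and the targets.
\item Section~\ref{sec:conv} develops the trajectory bound and proves the two theorems.
\item Section~\ref{sec:concl} states what remains open.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
\subsection{General Notation}
For $x\in\bR^d$, we write $\bar x=(1,x)\in\bR^{d+1}$, so that $|\bar x|^2=1+|x|^2$. We set $a_+=\max\{a,0\}$ and $\ln_+a=(\ln a)_+$. Integrals are with respect to Lebesgue measure. The Thompson distance \cite{thompson} between positive definite matrices is
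\[
\rho(A,B)=\min\{r\ge0: e^{-r}A\preceq B\preceq e^rA\}.
\]
It is invariant under congruence, and $\rho(A,B)\le\ln\det B-\ln\det A$ whenever $A\preceq B$.

The letter $C$ denotes constants that depend only on $d$. The letter $K$ denotes constants, at least $1$, that depend only on $d$, the target and the number $\nu$ of degrees of freedom. Both may change from line to line, and \emph{neither depends on the batch size}. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ and may depend on all parameters and on the sample path.

\subsection{The AMIS Algorithm}
Fix $\nu\ge1$, let $\alpha=(d+\nu)/2$, and let $g(\xi)\propto(\nu+|\xi|^2)^{-\alpha}$ be the standard Student density. We encode a location $\mu$ and a scale matrix $\Sigma\succ0$ by
\[
M=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix},
\qquad
q_M(x)=c_{d,\nu}\det(M)^{-1/2}\bigl(\nu-1+\bar x^\top M^{-1}\bar x\bigr)^{-\alpha}.
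\]
Here $q_M$ is the density of $\mu+\Sigma^{1/2}\xi$ for $\xi\sim g$. The formula shows that, at every point,
\begin{equation}\label{eq:ratio}
|\ln q_M-\ln q_{M'}|\le(d+\nu)\rho(M,M').
\end{equation}

Round $0$ draws $N_0\ge d+1$ independent samples from a fixed positive density $q_0$. Round $t\ge1$ draws $N\ge2$ conditionally independent samples from $q_t=q_{M_t}$. The samples are numbered $X_1,X_2,\dots$. We write $\cI_t$ for the indices of round $t$, $t(i)$ for the round of sample $i$, and $n_t=N_0+Nt$. After round $t$, the algorithm computes
\[
Q_t=N_0q_0+N\sum_{s=1}^tq_s,\qquad
w_{i,t}=\frac{\pi(X_i)}{Q_t(X_i)},\qquad
Z_t=\sum_{i\le n_t}w_{i,t},\qquad
A_t=\sum_{i\le n_t}w_{i,t}\bar X_i\bar X_i^\top,
\]
and sets $M_{t+1}=A_t/Z_t$. Thus $\mu_{t+1}$ and $\Sigma_{t+1}$ are the weighted mean and covariance of all samples so far, as in \cite[Eq.~(6)]{cmmr}. The estimate of $\int f$ is
\[
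\widehat I_t(f)=\sum_{i\le n_t}\frac{f(X_i)}{Q_t(X_i)},
\]
and the self-normalized estimate of $\int\pi h$ is $\widehat I_t(\pi h)/Z_t$. Rescaling $\pi$ does not change the proposals, so we take $\int\pi=1$. Our targets are positive, so every $A_t$ is almost surely positive definite.

We will use the initial weight $b_i=w_{i,t(i)}$ and the ordinary importance weight $\omega_i=\pi(X_i)/q_{t(i)}(X_i)$. For $t\ge1$ and $i\in\cI_t$, the vectors $\xi_i=\Sigma_t^{-1/2}(X_i-\mu_t)$ are i.i.d.\ with density $g$. Hence the sums $S_t=\sum_{i\in\cI_t}|\bar\xi_i|^2$ are i.i.d., and $\ln S_t$ has moments of all orders. The strong law and dominated convergence give
\begin{equation}\label{eq:small}
\lim_{s\downarrow0}\ \lim_{T\to\infty}\frac1T\sum_{t=1}^T\ln(1+sS_t)=0\quad\text{almost surely.}
\end{equation}

\subsection{Target Distributions}
Throughout, $\pi/\pi_0$ is bounded away from $0$ and $\infty$, where $\pi_0$ is a probability density of one of two kinds:
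\begin{itemize}
\item[(P)] $\pi_0(x)\propto|\bar x|^{-\beta}$ for some $\beta\ge d+\nu+2$.
\item[(L)] $\pi_0=e^{-U}$ for a convex $U:\bR^d\to\bR$. In this case we set $\beta=d+\nu+2$.
\end{itemize}
In both cases $\pi_0^{-1/\beta}$ is convex and $\pi_0(x)\le K|\bar x|^{-\beta}$. For (L), the second property holds because log-concave densities decay exponentially.

\begin{example}[Heavy-tailed mixtures]
For $\nu=3$, case (P) contains every finite mixture of Student densities with at least five degrees of freedom. Locations and scales are arbitrary, and Gaussian components may be added.
\end{example}

\begin{example}[Light-tailed posteriors]
Case (L) contains Gaussians and logistic regression posteriors with a Gaussian prior. It also contains every positive continuous density that agrees with some $e^{-U}$ outside a compact set, whatever its number of modes.
\end{example}

\section{Convergence of AMIS}\label{sec:conv}
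We rely on the following classical results.

\begin{lemma}[John \cite{john}]\label{lem:john}
Every convex body in $\bR^d$ contains an ellipsoid whose dilation by $d$ about its center contains the body. In particular, a body of width at least $a$ in every direction contains a ball of radius $a/(2d)$.
\end{lemma}

\begin{lemma}[Ville \cite{ville}]\label{lem:ville}
A nonnegative supermartingale started at $1$ ever exceeds $e^a$ with probability at most $e^{-a}$.
\end{lemma}

\subsection{A Martingale Bound over Trajectories}
Set $M_0=I$, the identity matrix, and define the length of the trajectory by
\[
L_T=\sum_{t=1}^T\rho(M_{t-1},M_t).
\]
We need test functions that depend on all proposals up to round $T$. We therefore discretize the trajectory, choose the test functions separately for each discretized value, and combine the resulting bounds with summable weights. Such weights are standard in minimum description length arguments \cite{bc}. Tuning a bound on each cell of a discretization is the technique used for a scalar PAC-Bayes parameter in \cite{rts}, and for importance-weighted martingales in \cite{gos}.

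Fix $\eta\in(0,1]$ and put $\tau=\eta/(2(d+\nu))$. Let $\cN$ be a maximal $\tau$-separated set of parameters that contains $I$. Start from $\tilde M_0=I$. If $\rho(\tilde M_{t-1},M_t)\le2\tau$, keep $\tilde M_t=\tilde M_{t-1}$. Otherwise, let $\tilde M_t$ be a point of $\cN$ within $\tau$ of $M_t$. Write $\tilde q_t=q_{\tilde M_t}$ for $t\ge1$, and $\tilde Q_t=N_0q_0+N\sum_{s=1}^t\tilde q_s$. By \eqref{eq:ratio},
\begin{equation}\label{eq:approx}
e^{-\eta}\le\tilde q_t/q_t\le e^\eta
\qquad\text{and}\qquad
e^{-\eta}\le\tilde Q_t/Q_t\le e^\eta .
\end{equation}

\begin{proposition}[Trajectory bound]\label{prop:code}
Let $\gamma\in(0,1]$. For all integers $j,T\ge1$, every $\sigma\in\cN^T$ and every $i\le n_T$, let $F_i^{j,\sigma}$ be a positive function integrable against $q_{t(i)}$. It may depend on the rounds before $t(i)$. Almost surely, for all $j$ and $T$, with $\sigma=(\tilde M_1,\dots,\tilde M_T)$,
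\[
\sum_{i\le n_T}\ln\frac{F_i^{j,\sigma}(X_i)}{\int F_i^{j,\sigma}q_{t(i)}}
\le CL_T+\gamma T+K_{\eta,\gamma}\min\{T,L_T\}+2\ln j+O(1).
\]
The last term depends on neither $j$ nor $T$.
\end{proposition}

\begin{IEEEproof}
Let $D=(d+1)(d+2)/2$. We first count the points of $\cN$ in a $\rho$-ball of radius $r$. After a congruence, these points lie between $e^{-r}I$ and $e^rI$, so they are $\tau e^{-r}$-separated in operator norm. Comparing volumes, there are at most $(1+2e^{2r}/\tau)^D$ of them. Consequently
\[
\sum_{M'\in\cN}e^{-3D\rho(M,M')}\le\Xi\quad\text{for every }M\in\cN,
\]
where $\Xi$ depends only on $d$ and $\tau$.

Give weight $1$ to staying at a point, and weight $\frac{\gamma}{2\Xi}e^{-3D\rho(M,M')}$ to a jump from $M$ to $M'\ne M$. Give $(j,\sigma)$ the product of the weights of its $T$ steps, starting from $I$, multiplied by $j^{-2}e^{-\gamma T}$. The steps out of any point have total weight at most $e^{\gamma/2}$, so these weights are summable over $j$, $T$ and $\sigma$.

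For fixed $(j,\sigma)$, the product $\prod_{i\le n_T}\bigl(F_i^{j,\sigma}(X_i)/\int F_i^{j,\sigma}q_{t(i)}\bigr)$ has expectation $1$. The weighted sum of all these products is therefore almost surely finite. It remains to bound the negative logarithm of the weight of the realized sequence.

Let $s<t$ be consecutive jump times, counting $0$ as one. Then $\rho(M_s,M_t)>\tau$, and so
\[
\rho(\tilde M_s,\tilde M_t)\le\rho(M_s,M_t)+2\tau\le3\rho(M_s,M_t).
\]
There are thus at most $\min\{T,L_T/\tau\}$ jumps, of total length at most $3L_T$. The claim follows with $C=9D$ and $K_{\eta,\gamma}=\tau^{-1}\ln(2\Xi/\gamma)$.
\end{IEEEproof}

\subsection{Loss of Weight and Length of the Trajectory}
For $t>t(i)$, define
\[
\delta_{i,t}=\frac{q_t(X_i)}{Q_{t-1}(X_i)},\qquad
y_t=\ln\Bigl(1+\sum_{i\le n_{t-1}}\delta_{i,t}\Bigr).
\]
Round $t$ divides the weight of sample $i$ by $1+N\delta_{i,t}$. The sum inside $y_t$ is $\widehat I_{t-1}(q_t)$, the algorithm's own estimate of $\int q_t=1$. It is large when $q_t$ is a spike on old samples.

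\begin{proposition}[Loss of weight]\label{prop:loss}
Almost surely, for all $T$,
\begin{align}
\sum_{t=1}^Ty_t\le\sum_{t=1}^T\sum_{i\le n_{t-1}}\ln(1+\delta_{i,t})&\le CL_T+KT+O(1),\label{eq:y}\\
\sum_{i\le n_T}\ln\Bigl(1+\frac{Q_T(X_i)}{Nn_Tq_{t(i)}(X_i)}\Bigr)&\le CL_T+KT+O(1).\label{eq:own}
\end{align}
In particular,
\begin{equation}\label{eq:total}
\sum_{i\le n_T}\ln(b_i/w_{i,T})=O(T+L_T).
\end{equation}
\end{proposition}

\begin{IEEEproof}
We apply Proposition~\ref{prop:code} with $\eta=\gamma=j=1$. To the samples of round $s$, assign the function
\[
G_s=\prod_{t=s+1}^T\bigl(1+\tilde q_t/\tilde Q_{t-1}\bigr).
\]
Put $\Delta_0=N_0q_0$ and $\Delta_s=N\tilde q_s$ for $s\ge1$. Summation by parts gives
\[
\sum_{s=0}^T\Delta_s(G_s-1)=\sum_{t=1}^T\tilde Q_{t-1}(G_{t-1}-G_t)=\sum_{t=1}^T\tilde q_tG_t\le\frac1N\sum_{s=0}^T\Delta_sG_s .
\]
The left side is therefore at most $\tilde Q_T/(N-1)$. Using $\ln a\le a-1$ and \eqref{eq:approx},
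\[
\sum_{i\le n_T}\ln\int G_{t(i)}q_{t(i)}\le\frac{en_T}{N-1}\le2eT+O(1).
\]
Moreover, \eqref{eq:approx} and Bernoulli's inequality give $\sum_{t=t(i)+1}^T\ln(1+\delta_{i,t})\le e^2\ln G_{t(i)}(X_i)$. This proves \eqref{eq:y}.

For \eqref{eq:own}, take $F_i=1+e\tilde Q_T/(Nn_Tq_{t(i)})$, whose integral against $q_{t(i)}$ is $1+e/N$. Finally, \eqref{eq:total} follows from \eqref{eq:y} and $\ln(1+N\delta)\le N\ln(1+\delta)$.
\end{IEEEproof}

Reweighting can only decrease $A_t$. This lets us bound the length of the trajectory by the contributions of new samples alone.

\begin{proposition}[Length]\label{prop:length}
Let $u_t=\ln\bigl(1+Z_{t-1}^{-1}\sum_{i\in\cI_t}b_i|\bar\xi_i|^2\bigr)$. Almost surely,
\[
L_T\le C\sum_{t=1}^Tu_t+o(T+L_T)
\qquad\text{and}\qquad
\ln_+(1/Z_T)=o(T+L_T).
\]
\end{proposition}

\begin{IEEEproof}
Let $A_t^+=A_{t-1}+\sum_{i\in\cI_t}b_i\bar X_i\bar X_i^\top$. Since $\bar X_i^\top A_{t-1}^{-1}\bar X_i=|\bar\xi_i|^2/Z_{t-1}$ for $i\in\cI_t$, we have $A_{t-1}\preceq A_t^+\preceq e^{u_t}A_{t-1}$. We also have $A_t\preceq A_t^+$. Hence
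\[
\rho(A_{t-1},A_t)\le u_t+\ln\frac{\det A_t^+}{\det A_t}\le(d+2)u_t+\ln\frac{\det A_{t-1}}{\det A_t}.
\]
Dividing each matrix by its top-left entry at most doubles the distance. Summing over $t$,
\begin{equation}\label{eq:tele}
L_T\le2(d+2)\sum_{t=1}^{T-1}u_t-2\ln\det A_{T-1}+O(1).
\end{equation}

Fix $k\ge d+1$. By \eqref{eq:total}, for large $T$ at least $k$ of the first $2k$ samples satisfy $\ln(b_i/w_{i,T})\le O(T+L_T)/k$, with an implied constant that does not depend on $k$. Almost surely, any $d+1$ samples are affinely independent. There is thus a random $c_k>0$ such that, for large $T$, both $A_{T-1}$ and $A_T$ dominate $c_ke^{-O(T+L_T)/k}I$. As $k$ is arbitrary, their smallest eigenvalues are at least $e^{-o(T+L_T)}$. This gives the bound on $Z_T$ and, through \eqref{eq:tele}, the bound on $L_T$.
\end{IEEEproof}

\subsection{The Target Mass Reached in One Round}
The next two lemmas are deterministic. They concern the density of $\pi_0$ in the coordinates of the current proposal,
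\[
p_t(\xi)=\det(\Sigma_t)^{1/2}\,\pi_0(\mu_t+\Sigma_t^{1/2}\xi).
\]
It integrates to $1$, and $p_t^{-1/\beta}$ is convex. Put $r_0=1/(6d)$.

\begin{lemma}\label{lem:ball}
There is a ball $\cB_t\subseteq\{|\xi|\le2\}$ of radius $r_0$ on which
\[
p_t\ge\zeta_t:=Z_{t-1}e^{-y_t}/K_0,
\]
where $K_0\ge1$ depends only on $d$, $\nu$ and $\pi$.
\end{lemma}

\begin{IEEEproof}
Let $\mathsf E$ denote the average over $i\le n_{t-1}$ with probabilities $W_i=w_{i,t-1}/Z_{t-1}$. Under $\mathsf E$, the vectors $z_i=\Sigma_t^{-1/2}(X_i-\mu_t)$ have mean zero and identity covariance. The compact convex set
\[
\mathcal C=\{\mathsf E[az]:\ a\ge0,\ \mathsf Ea=1,\ \mathsf Ea^2\le4\}
\]
contains $0$ and lies in $\{|\xi|\le2\}$.

Given a unit vector $v$, let $Y=\pm\langle v,z\rangle$, with the sign chosen so that $\mathsf EY_+^2\ge1/2$. Since $\mathsf EY_+\le1/2$, the admissible choice $a=(1+Y_+)/(1+\mathsf EY_+)$ gives $\mathsf E[aY]\ge1/3$. So $\mathcal C$ has width at least $1/3$ in every direction. By Lemma~\ref{lem:john}, it contains a ball of radius $r_0$.

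The identity $\pi(X_i)/q_t(X_i)=w_{i,t-1}/\delta_{i,t}$ gives $p_t(z_i)\ge Z_{t-1}W_i/(K\delta_{i,t}|\bar z_i|^{2\alpha})$. The assumption on $\beta$ says that $\frac12+\frac1\beta+\frac\alpha\beta\le1$. Jensen's and H\"older's inequalities then yield, for every admissible $a$,
\[
p_t(\mathsf E[az])^{-1/\beta}\le\mathsf E\bigl[a\,p_t(z)^{-1/\beta}\bigr]
\le2\Bigl(\frac K{Z_{t-1}}\Bigr)^{1/\beta}\Bigl(\sum_i\delta_{i,t}\Bigr)^{1/\beta}(1+d)^{\alpha/\beta}.
\]
The claimed bound thus holds on all of $\mathcal C$.
\end{IEEEproof}

\begin{lemma}\label{lem:grow}
For every $R$ there are $\lambda<\infty$ and $\zeta_*>0$, depending only on $R$, $d$, $\nu$ and $\pi$, with the following property. If $0<\zeta\le\zeta_*$ and $p_t\ge\zeta$ on $\cB_t$, then
\[
\int\min\{\pi,\lambda\zeta q_t\}\ge R\zeta .
\]
\end{lemma}

\begin{IEEEproof}
The function $\psi=(p_t/\zeta)^{-1/\beta}$ is convex and at most $1$ on $\cB_t$. Let $z$ be the center of $\cB_t$, and fix $r\ge2$.

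Suppose first that $\psi(\xi)\le2$ for some $\xi$ with $|\xi-z|=r$. Then $p_t\ge2^{-\beta}\zeta$ on the convex hull of $\xi$ and $\cB_t$, whose volume is at least $r/K$.

Otherwise, convexity gives $\psi(\xi)\ge|\xi-z|/r$ whenever $|\xi-z|\ge r$. If we also had $\psi\ge1/r$ on $\{|\xi-z|\le r\}$, then $1=\int p_t\le K\zeta r^{\beta+d}$, which is false for small $\zeta$. So $\psi(\xi)\le1/r$ at some point $\xi$ of that ball. Then $p_t\ge(r/2)^\beta\zeta$ on $(1-\frac1r)\xi+\frac1r\cB_t$, whose volume is at least $r^{-d}/K$.

As $\beta\ge d+1$, both cases give $\int_{|\xi|\le r+2}\min\{p_t,r^\beta\zeta\}\ge r\zeta/K$. With $\lambda=r^\beta/\min_{|\xi|\le r+2}g(\xi)$, a change of variables gives $\int\min\{\pi,\lambda\zeta q_t\}\ge r\zeta/K$. We conclude by taking $r$ large.
\end{IEEEproof}

\subsection{Collapse and Convergence}
Define the \emph{collapse event} $\cE=\{\inf_tZ_t=0\}$. It is the only obstruction to convergence.

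\begin{proposition}[Convergence without collapse]\label{prop:lln}
Let $f$ be measurable, with $|\bar x|^{d+\nu}f(x)$ bounded. Almost surely on the complement of $\cE$, we have $\widehat I_T(f)\to\int f$.
\end{proposition}

\begin{IEEEproof}
For $s>0$, and with $Q_{-1}=0$, the expected number of samples with $b_i\ge s$ is
\[
\bE\int\sum_{t\ge0}(Q_t-Q_{t-1})\mathbf 1\{Q_t\le\pi/s\}\le1/s .
\]
Hence $b_i\to0$ almost surely. Outside $\cE$, \eqref{eq:small} gives $\sum_{t\le T}u_t=o(T)$, and Proposition~\ref{prop:length} gives $L_T=o(T)$.

By \eqref{eq:y}, for large $T$ at least half of the rounds $1,\dots,T$ have $y_t\le K$. In these rounds, Lemma~\ref{lem:ball} gives $p_t\ge c$ on $\cB_t$, for a random $c>0$ that does not depend on $t$ or $T$. Let $r$ be the largest norm of a point of $\mu_t+\Sigma_t^{1/2}\cB_t$. Then $\|\Sigma_t^{1/2}\|\le r/r_0$, and evaluating $\pi_0$ at that point gives
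\[
c\le K\det(\Sigma_t)^{1/2}(1+r^2)^{-\beta/2}\le K(r/r_0)^d(1+r^2)^{-\beta/2}.
\]
Thus $r$ is bounded above and $\det\Sigma_t$ is bounded below. The parameters of these rounds lie in a compact set, and by \eqref{eq:ratio} there is a random $c'>0$ such that
\begin{equation}\label{eq:cover}
Q_T(x)\ge c'n_T|\bar x|^{-(d+\nu)}\quad\text{for all $x$ and all large $T$.}
\end{equation}

We may assume $f\ge0$. For an integer $k$, let $\phi=\min\{n_Tf/\tilde Q_T,k\}$. Hoeffding's lemma \cite{hoeffding} gives $\ln\int e^{\pm s\phi}q_t\le\pm s\int\phi q_t+s^2k^2/8$ for $s>0$. Applying Proposition~\ref{prop:code} to $e^{\pm s\phi}$ and using $L_T=o(T)$,
\[
\limsup_{T\to\infty}\frac1{n_T}\Bigl|\sum_{i\le n_T}\phi(X_i)-\int\phi Q_T\Bigr|\le\frac{sk^2}8+\frac\gamma s .
\]
This holds simultaneously for all $k$ and all rational $s,\gamma,\eta\in(0,1]$. Letting $\gamma\to0$ and then $s\to0$, the left side is zero. By \eqref{eq:cover}, the truncation is eventually inactive when $k$ is large. Then \eqref{eq:approx} places every limit point of $\widehat I_T(f)$ between $e^{-2\eta}\int f$ and $e^{2\eta}\int f$. Let $\eta\to0$.
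\end{IEEEproof}

To exclude $\cE$, we examine the first time that the total weight falls below a small level. For an integer $j\ge1$, define
\[
V=e^{-j},\qquad T_j=\inf\{t:Z_t<V\},\qquad
h_i=\ln_+\frac{\omega_i}{N^2V},\qquad m_t=\max_{i\in\cI_t}h_i .
\]
A \emph{remainder} is a nonnegative adapted sequence $(r_t)_{t\ge1}$ that does not depend on $j$ and whose fourth moments, conditionally on the earlier rounds, are uniformly bounded. The bound may depend on $N$. The strong law for martingales with bounded increment variances gives $\sum_{t\le T}r_t^2=O(T)$ almost surely. The following condition says that large importance weights do not arrive alone.

\begin{definition}[Sharing]
The batches are \emph{$\varepsilon$-sharing} if there is a remainder $(r_t)$ with the following property. Almost surely on $\cE$, there is a finite $a$ such that, for infinitely many $j$,
\begin{equation}\label{eq:share}
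\sum_{t=1}^{T_j}(m_t-r_t)_+\le\varepsilon\Bigl(\sum_{i\le n_{T_j}}h_i+\sum_{t=1}^{T_j}y_t\Bigr)+aj .
\end{equation}
\end{definition}

\begin{proposition}[No collapse]\label{prop:nocollapse}
There are $\varepsilon_0\in(0,1]$, depending only on $d$, and $N_1$, depending only on $d$, $\nu$ and $\pi$, such that $\bP[\cE]=0$ whenever $N\ge N_1$ and the batches are $\varepsilon_0$-sharing.
\end{proposition}

\begin{IEEEproof}
We work on $\cE$, let $j\to\infty$ along the integers satisfying \eqref{eq:share}, and write $T=T_j$ and $L=L_T$. Then $T\to\infty$, we have $Z_T<V$, and $Z_{t-1}\ge V$ for $1\le t\le T$. Proposition~\ref{prop:length} gives $j=o(T+L)$.

\emph{Step 1: the excess weights are bounded by the length.}
Factor
\[
\frac{\omega_i}{N^2V}=\frac{Q_T(X_i)}{Nn_Tq_{t(i)}(X_i)}\cdot\frac{n_Tw_{i,T}}{NV}.
\]
The second factors sum to at most $n_T/N$. From $\ln_+(ab)\le\ln(1+a)+b$, \eqref{eq:own} and \eqref{eq:y}, we get
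\begin{equation}\label{eq:G}
\sum_{i\le n_T}h_i+\sum_{t=1}^Ty_t\le CL+KT+O(1).
\end{equation}

\emph{Step 2: the trajectory is short.}
Let $\mathcal H$ be the set of rounds $1\le t\le T$ that contain a sample with $b_i\ge VT^{-1/2}$. At most $T^{3/4}$ samples have $w_{i,T}\ge VT^{-3/4}$. Every other sample with $b_i\ge VT^{-1/2}$ has lost a factor of at least $T^{1/4}$. So \eqref{eq:total} gives
\[
|\mathcal H|\le T^{3/4}+O(T+L)/\ln T=o(T+L).
\]
For $t\notin\mathcal H$, we have $u_t\le\ln(1+T^{-1/2}S_t)$. These terms sum to $o(T)$ by \eqref{eq:small}. For $t\in\mathcal H$ and $i\in\cI_t$, we use $b_i\le\omega_i/N\le NVe^{m_t}$ to obtain
\[
u_t\le(m_t-r_t)_++r_t+\ln(1+NS_t).
\]
The last two terms form a remainder. By the Cauchy--Schwarz inequality, their sum over $\mathcal H$ is $O(\sqrt{|\mathcal H|T})=o(T+L)$. Proposition~\ref{prop:length}, \eqref{eq:share} and \eqref{eq:G} now give
\[
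L\le C\varepsilon_0L+KT+o(T+L).
\]
Choose $\varepsilon_0$ so that $C\varepsilon_0\le1/2$. Then $L\le KT$ for large $j$.

\emph{Step 3: the rounds reach little target mass on average.}
Apply Proposition~\ref{prop:code} with $\eta=\gamma=1$ to $e^{-\phi}$, where
\[
\phi=\min\Bigl\{1,\frac{n_T\pi}{eNV\tilde Q_T}\Bigr\}.
\]
Since $0\le\phi\le1$, we have $-\ln\int e^{-\phi}q_t\ge\frac12\int\phi q_t$. By \eqref{eq:approx}, $\sum_i\phi(X_i)\le n_TZ_T/(NV)\le n_T/N$. With Step 2, it follows that $\int\phi Q_T\le KT$ for large $j$. On the other hand, \eqref{eq:approx} and $n_T\ge NT$ give
\[
\phi Q_T\ge e^{-2}\min\{Q_T,T\pi/V\}\ge e^{-2}\sum_{t=1}^T\min\{Nq_t,\pi/V\}.
\]
So there is a constant $K_1$, independent of $N$, such that for large $j$,
\begin{equation}\label{eq:mass}
\sum_{t=1}^T\int\min\{\pi,NVq_t\}\le K_1TV .
\end{equation}

\emph{Step 4: contradiction.}
By \eqref{eq:y} and Step 2, at least half of the rounds $1,\dots,T$ have $y_t\le K$. In these rounds, Lemma~\ref{lem:ball} gives $p_t\ge V/K_2$ on $\cB_t$, with $K_2\ge1$ independent of $N$. Apply Lemma~\ref{lem:grow} with $R=4K_1K_2$ and $\zeta=V/K_2$, and set $N_1=\max\{2,\lambda\}$. For large $j$, each of these rounds contributes at least $4K_1V$ to the left side of \eqref{eq:mass}. That side is then at least $2K_1TV$, which is a contradiction.
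\end{IEEEproof}

\subsection{Convergence with a Constant Batch Size}
It remains to verify the sharing condition. For power-law targets, the log-weights within a batch are close to one another, whatever the proposal.

\begin{theorem}[Power-law targets]\label{thm:power}
Let $d\ge1$ and $\nu\ge1$, and let $\pi$ satisfy (P). There is $N_*=N_*(d,\nu,\pi)$ such that the following holds for every constant batch size $N\ge N_*$, every $N_0\ge d+1$ and every positive density $q_0$. For each measurable $f$ with $|\bar x|^{d+\nu}f(x)$ bounded,
\[
\widehat I_T(f)\longrightarrow\int f\quad\text{almost surely.}
\]
In particular, $\widehat I_T(\pi h)/Z_T\to\int\pi h$ almost surely whenever $h(x)/(1+|x|^2)$ is bounded. Moreover, $\mu_T$ and $\Sigma_T$ converge almost surely to the mean and covariance of $\pi$.
\end{theorem}

\begin{IEEEproof}
Let $r_t=\max_{i\in\cI_t}\ln\omega_i-\min_{i\in\cI_t}\ln\omega_i$. Then $(m_t-r_t)_+\le\frac1N\sum_{i\in\cI_t}h_i$. The batches are therefore $(1/N)$-sharing once we show that $(r_t)$ is a remainder.

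Condition on the rounds before $t$, and write $\bar X_i=B\bar\xi_i$ for $i\in\cI_t$, where $B$ is determined by $M_t$. Up to a bounded error and a term common to the whole batch,
\[
\ln\omega_i=-\beta\ln\bigl(|B\bar\xi_i|/\|B\|\bigr)+2\alpha\ln|\bar\xi_i|.
\]
Let $v=(v_0,v')$ be a unit top right singular vector of $B$. Then
\[
|\langle v,\bar\xi_i\rangle|\le|B\bar\xi_i|/\|B\|\le|\bar\xi_i|.
\]
If $v'=0$, the left side equals $1$. Otherwise, $\langle v,\bar\xi_i\rangle$ has the law of $v_0+|v'|Y$, where $Y$ is a scalar Student variable with density at most $K/(1+y^2)$. Its density at $z\in[-\frac12,\frac12]$ is thus at most
\[
\frac{K|v'|}{|v'|^2+(z-v_0)^2}\le4K.
\]
It follows that $\ln|\langle v,\bar\xi_i\rangle|$ has a fourth moment bounded uniformly in $v$. Hence $(r_t)$ is a remainder.

For $N\ge\max\{N_1,1/\varepsilon_0\}$, Propositions~\ref{prop:lln} and~\ref{prop:nocollapse} give the first claim. The others follow because $\pi(x)|\bar x|^2\le K|\bar x|^{-(d+\nu)}$.
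\end{IEEEproof}

For a light-tailed target, $\ln\pi$ can vary without bound across a proposal, and the previous argument fails. We use concavity instead, to compare the largest weight of a batch with a high quantile.

\begin{theorem}[Log-concave targets and their perturbations]\label{thm:concave}
For every $d$ there is $\nu_0(d)$ with the following property. If $\nu\ge\nu_0(d)$ and $\pi$ satisfies (L), then all conclusions of Theorem~\ref{thm:power} hold for some $N_*=N_*(d,\nu,\pi)$.
\end{theorem}

\begin{IEEEproof}
Let $k=\lceil8/\varepsilon_0\rceil$. By dominated convergence, we can fix $\epsilon\in(0,\frac12]$, depending only on $d$, such that every nonnegative integer variable $J$ with $\bP[J>l]\le k2^{-l}$ for all integers $l\ge0$ satisfies
\begin{equation}\label{eq:eps}
\bE\bigl[((1-\epsilon)^{-J}-1)^4\bigr]\le(\varepsilon_0/2)^4 .
\end{equation}
Set $\nu_0=16d+8/\epsilon$. Let $c>0$ be the smallest $g$-probability of a ball of radius $\epsilon r_0$ inside $\{|\xi|\le\sqrt\nu\}$, and assume $N\ge\max\{N_1,k/c\}$. We show that the batches are $\varepsilon_0$-sharing. Below, $\bP_t$ and $\bE_t$ are conditional on the rounds before $t$.

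\emph{Step 1: the maximum is close to a quantile.}
The function $\Phi=\ln(p_t/\zeta_t)$ is concave, and it is nonnegative on $\cB_t$. For $\xi\sim g$, let $v_t$ be the largest $v$ with $\bP_t[\Phi(\xi)\ge v]\ge k/N$. Then $v_t\ge0$.

Fix $v>v_t$ and let $\mathcal S=\{\Phi\ge v/(1-\epsilon)\}$. By concavity,
\[
(1-\epsilon)\mathcal S+\epsilon\cB_t\subseteq\{\Phi\ge v\}.
\]
The right side has probability less than $c$, so every $\xi\in\mathcal S$ has $|\xi|>\sqrt\nu\ge4$. Let $z$ be the center of $\cB_t$ and put $\xi'=(1-\epsilon)\xi+\epsilon z$. For $\xi\in\mathcal S$ we have $|\xi'|\le(1-\epsilon/2)|\xi|$, and hence
\[
\nu+|\xi'|^2\le(1-\epsilon/4)(\nu+|\xi|^2).
\]
Changing variables and using $\alpha\ge8d+4/\epsilon$,
\[
\bP_t[\Phi\ge v]\ge(1-\epsilon)^de^{\epsilon\alpha/4}\,\bP_t[\mathcal S]\ge2\,\bP_t[\mathcal S].
\]
Iterating and letting $v\downarrow v_t$ gives $\bP_t[\Phi>(1-\epsilon)^{-l}v_t]\le2^{-l}k/N$ for all $l\ge0$.

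Let $J_t$ be the least integer $l\ge0$ with $\max_{i\in\cI_t}\Phi(\xi_i)\le(1-\epsilon)^{-l}v_t$, and put $\theta_t=(1-\epsilon)^{-J_t}-1$. A union bound over the batch and \eqref{eq:eps} give
\begin{equation}\label{eq:theta}
\max_{i\in\cI_t}\Phi(\xi_i)\le(1+\theta_t)v_t,\qquad \bE_t\theta_t^4\le(\varepsilon_0/2)^4 .
\end{equation}
None of these quantities depends on $j$.

\emph{Step 2: a bound for one round.}
For some constant $K_3$ and all $i\in\cI_t$,
\[
p_t(\xi_i)/K_3\le\omega_i\le K_3\,p_t(\xi_i)|\bar\xi_i|^{2\alpha}.
\]
Fix $j$ and let $\ell_t=\ln_+\bigl(\zeta_te^{v_t}/(K_3N^2V)\bigr)$. Each sample of round $t$ has $\omega_i\ge\zeta_te^{v_t}/K_3$, and therefore $h_i\ge\ell_t$, with conditional probability at least $k/N$. Since $\bE_t\omega_i=1$, Markov's inequality gives $\ell_t\le j$. Thus
\begin{equation}\label{eq:gain}
\sum_{i\in\cI_t}\bE_t\min\{h_i,j\}\ge k\ell_t .
\end{equation}

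For $1\le t\le T_j$ we have $Z_{t-1}\ge V$, so $v_t\le\ell_t+y_t+\ln(K_0K_3N^2)$. By \eqref{eq:theta},
\[
m_t\le\ell_t+\theta_tv_t+2\ln K_3+\alpha\ln S_t .
\]
We also have $m_t\le j+\ln(1+\sum_{i\in\cI_t}\omega_i)$. Together these give $m_t\le Y_t+r_t$ for $1\le t\le T_j$, where
\begin{align*}
Y_t&=\min\{j,\ (1+\theta_t)\ell_t+\theta_ty_t\},\\
r_t&=\theta_t\ln(K_0K_3N^2)+2\ln K_3+\alpha\ln S_t+\ln\Bigl(1+\sum_{i\in\cI_t}\omega_i\Bigr).
\end{align*}
The sequence $(r_t)$ is a remainder, and $\bE_tY_t\le2\ell_t+\varepsilon_0y_t/2$ for every $t\ge1$.

\emph{Step 3: summing over the rounds.}
A variable $Y\in[0,j]$ satisfies $\bE e^{Y/j}\le e^{2\bE Y/j}$ and $\bE e^{-Y/j}\le e^{-\bE Y/(2j)}$. Apply the first inequality conditionally to each $Y_t$, and the second to each $\min\{h_i,j\}$. By Lemma~\ref{lem:ville} and \eqref{eq:gain}, with probability at least $1-2e^{-a}$, for all $T$,
\[
\sum_{t=1}^TY_t\le4\sum_{t=1}^T\ell_t+\varepsilon_0\sum_{t=1}^Ty_t+aj
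\qquad\text{and}\qquad
k\sum_{t=1}^T\ell_t\le2\sum_{i\le n_T}h_i+2aj .
\]
On $\cE$, these imply \eqref{eq:share} with $\varepsilon=\varepsilon_0$ and $9a$ in place of $a$, because $8/k\le\varepsilon_0$. Events that each have probability at least $1-2e^{-a}$ occur infinitely often with at least that probability. Taking the union over integers $a$, the batches are $\varepsilon_0$-sharing. Propositions~\ref{prop:lln} and~\ref{prop:nocollapse} complete the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
We have proved that AMIS, with full recycling and no safeguard on its covariance, converges almost surely with a constant batch size for two classes of targets with unbounded support. For these classes and large enough batches, this answers the convergence question of \cite{cmmr} without the modified learning step or the growing batches of \cite{mps}.

We have not optimized the thresholds $N_*$ and $\nu_0$, and we do not claim that they are of practical size. Two cases remain open: batches as small as $N=1$, and light-tailed targets with $\nu=3$. In both, a single sample can move the proposal far while the rest of its batch contributes little, so the sharing argument would have to be replaced.

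\begin{thebibliography}{16}
\bibitem{cmmr} J.-M. Cornuet, J.-M. Marin, A. Mira, and C. P. Robert, ``Adaptive multiple importance sampling,'' \emph{Scandinavian Journal of Statistics}, vol. 39, no. 4, pp. 798--812, 2012, arXiv:0907.1254.
\bibitem{vg} E. Veach and L. J. Guibas, ``Optimally combining sampling techniques for Monte Carlo rendering,'' in \emph{SIGGRAPH}, 1995, pp. 419--428.
\bibitem{oz} A. Owen and Y. Zhou, ``Safe and effective importance sampling,'' \emph{Journal of the American Statistical Association}, vol. 95, no. 449, pp. 135--143, 2000.
\bibitem{xsf} X. Xiong, V. \v{S}m\'idl, and M. Filippone, ``Adaptive multiple importance sampling for Gaussian processes,'' 2015, arXiv:1508.01050.
\bibitem{mmmpm} A. Montenegro, F. Mansutti, M. Mussi, M. Papini, and A. M. Metelli, ``Reusing trajectories in policy gradients enables fast convergence,'' in \emph{International Conference on Machine Learning}, 2026, arXiv:2506.06178.
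\bibitem{eeb} Y. El-Laham, V. Elvira, and M. F. Bugallo, ``Robust covariance adaptation in adaptive importance sampling,'' \emph{IEEE Signal Processing Letters}, vol. 25, no. 7, 2018.
\bibitem{mps} J.-M. Marin, P. Pudlo, and M. Sedki, ``Consistency of the adaptive multiple importance sampling,'' 2012, arXiv:1211.2548.
\bibitem{tk} S. Thijssen and H. J. Kappen, ``Consistent adaptive multiple importance sampling and controlled diffusions,'' 2018, arXiv:1803.07966.
\bibitem{dp} B. Delyon and F. Portier, ``Asymptotic optimality of adaptive importance sampling,'' 2018, arXiv:1806.00989.
\bibitem{thompson} A. C. Thompson, ``On certain contraction mappings in a partially ordered vector space,'' \emph{Proceedings of the American Mathematical Society}, vol. 14, pp. 438--443, 1963.
\bibitem{john} F. John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant}. Interscience, 1948, pp. 187--204.
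\bibitem{ville} J. Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{bc} A. R. Barron and T. M. Cover, ``Minimum complexity density estimation,'' \emph{IEEE Transactions on Information Theory}, vol. 37, no. 4, pp. 1034--1054, 1991.
\bibitem{rts} B. Rodr\'iguez-G\'alvez, R. Thobaben, and M. Skoglund, ``More PAC-Bayes bounds: From bounded losses, to losses with general tail behaviors, to anytime validity,'' 2024, arXiv:2306.12214.
\bibitem{gos} A. Gouverneur, T. J. Oechtering, and M. Skoglund, ``Refined PAC-Bayes bounds for offline bandits,'' arXiv preprint, Feb. 2025.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol. 58, no. 301, pp. 13--30, 1963.
\end{thebibliography}

\end{document}
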